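\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{discussion}{Discussion}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\hM}{\widehat{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\aff}{\operatorname{aff}}

\begin{document}
\title{A Cut-Set Bound with an Exact Information Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the generalized cut-set bound of Gohari and Anantharam for lossy computation of functions of correlated sources over a finite-alphabet discrete memoryless network. Each cut is charged for information about the channel noise as well as about the sources, and for the cut around an auxiliary receiver the bound is an equality. The result also strengthens the dependence balance constraints of Gohari and Kramer. On explicit families of two-node and three-node networks it is asymptotically tight, while the earlier conditions overestimate the rate by an unbounded factor.
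\end{abstract}

\section{Introduction}
In a general multiterminal network (GMN), $m$ parties share a discrete memoryless channel, and each of them may send, receive and adapt to what it has heard. Party $i$ observes i.i.d.\ copies of a source $W_i$ and must reproduce a function of all the sources within a given distortion. The problem is to decide for which sources this can be done.

Gohari and Anantharam \cite{GA} gave a necessary condition that holds for every GMN. They regard the map from sources to reconstructions as a virtual channel, and show that it carries no more information across any cut than the physical channel does. Their condition lets the parties on one side of a cut coordinate their inputs and pool their outputs for free. It also charges a function only for the information in its value, however hard the function is to compute.

The first of these losses is addressed by the dependence balance method of Hekstra and Willems \cite{HW}. Its most general form known to us is due to Gohari and Kramer \cite{GK}, who combine fractional partitions with auxiliary receivers \cite{GN}. Those constraints are satisfied by all independent inputs, so they remove nothing when independent inputs already maximize the cuts. Another general approach simulates the channel over noiseless links, as in \cite{KEM}. For two parties one can then apply the information complexity converse \cite{MI,BR}. Further improvements use the structure of the network. They cover relay networks without feedback \cite{ARY,WBO,EGN,GLL}, multiple access channels without feedback \cite{KU}, and networks of noiseless links \cite{TCG}.

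In this paper we prove a single-letter condition, Theorem \ref{thm:main}, for every GMN with finite alphabets. It implies the theorem of \cite{GA} (for closed permissible sets), and it adds two non-negative terms to the dependence balance constraints of \cite{GK}. We give two applications.
\begin{itemize}
\item Two parties compute an inner product of length $d$ over a deterministic channel with a common output. We bound the rate by the communication complexity of the channel under \emph{product} input distributions, although a code may correlate its inputs. For an explicit family of channels, with uniform binary sources and zero distortion, the optimal rate is $(1+o(1))(\log d)^2/d$. The bound of \cite{GA}, dependence balance and exact simulation all allow rate one.
\item A sender with full feedback addresses two receivers that confer in both directions. For an explicit family indexed by $d$, we find the capacity to within $(\log d)/d$ bits at all conferencing rates. The bound of \cite{GA}, with or without dependence balance, can be too large by a factor of order $d$.
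\end{itemize}
The new condition is only necessary, and we do not claim that it contains the simulation bound or the special-purpose bounds above.

The proof follows what an auxiliary receiver learns during the execution of a code. Reading its observations forward in time gives a channel expression. Reading them against the source letters and the noise letters gives two other expressions. For the auxiliary receiver alone both readings are exact, so its cut may be given a \emph{negative} weight when cuts are combined.

Several ingredients come from earlier work. The auxiliary receiver, including its adaptive choice, goes back to \cite{HW}. Wagner and Anantharam \cite{WA} used an auxiliary source and charged encoders for describing noise. Over noiseless links, the tradeoff between the information in a transcript and the dependence that it leaves has been used for secure sampling \cite{PP}, for function computation \cite{PP2,RRP} and for estimating correlations \cite{HLPS}. Our contribution is to obtain this tradeoff for sources and noise together, over an arbitrary noisy interactive network.

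Section \ref{sec:def} fixes the model. Section \ref{sec:res} states the results and Section \ref{sec:proofs} proves them. Three technical steps are left to the appendices.

\section{Definitions and Notation}\label{sec:def}
\begin{table}[h]
\caption{Notation}\centering
\begin{tabular}{|c|l|}\hline
$W_i,\ M_i,\ \hM_i$ & Source, desired function and reconstruction at party $i$.\\
$X_i,\ Y_i$ & Channel input and output at party $i$.\\
$R$ & Source letters per channel use.\\
$V,\ Z$ & Auxiliary source and auxiliary output; both may be chosen freely.\\
$T$ & Past of the auxiliary receiver.\\
$U,\ N$ & Its final information about a source letter and a noise letter.\\ \hline
\end{tabular}
\end{table}

All alphabets are finite and logarithms are to base two. For $S\subseteq[m]=\{1,\dots,m\}$, write $S^c=[m]\setminus S$ and $W_S=(W_i:i\in S)$. We put $W=W_{[m]}$ and denote its alphabet by $\mathcal W$. The variable $W_\emptyset$ is a constant. Time is shown in brackets, and $W^k=(W[1],\dots,W[k])$. The same conventions apply to the other variables.

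A GMN is a conditional distribution $q(y|x)$. The letters $W[l]$ are i.i.d.\ with law $p(w)$. Party $i$ wants $M_i=f_i(W)$ and uses a distortion function $\Delta_i:\mathcal M_i\times\mathcal M_i\to[0,\infty)$.

\begin{definition}
In a $(k,n)$-code, $X_i[j]$ is a function of $(W_i^k,Y_i^{j-1})$ for $j\in[n]$, and $\hM_i^k$ is a function of $(W_i^k,Y_i^n)$. Given the past, $Y[j]$ has law $q(\cdot|X[j])$. The source is \emph{admissible at rate $R$}, with distortions $D_i$, if for every $\epsilon>0$ there is a code with $|k/n-R|\le\epsilon$ and
\[
\frac1k\sum_{l=1}^k\E\,\Delta_i(M_i[l],\hM_i[l])\le D_i+\epsilon,\qquad i\in[m].
\]
\end{definition}
The setting of \cite{GA} is $k=n$, so that $R=1$.

\begin{definition}
A set $\Psi$ of distributions on $\cX$ is \emph{permissible} \cite{GA} if it contains the law of $X[j]$ for every code and every $j$. We take $\Psi$ to be closed so that we can pass to limits. The set of all distributions is always a valid choice.
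\end{definition}

\begin{definition}
An \emph{auxiliary source} is a conditional distribution $p(v|w)$. An \emph{auxiliary receiver} is a finite set $\cZ$ together with a closed set $\cA$ of distributions of the form $p(x)q(y|x)r(z|x,y)$, such that every distribution on $\cX$ is the marginal of some member of $\cA$.
\end{definition}
Fixing one kernel $r$ gives an auxiliary receiver in the usual sense. The definition also lets $r$ depend on the input distribution.

\begin{definition}
A \emph{fractional partition} of $K\subseteq[m]$, $|K|\ge2$, assigns weights $\lambda_B\ge0$ to the nonempty proper subsets $B$ of $K$, with $\sum_{B\ni i}\lambda_B=1$ for each $i\in K$. Put $\Lambda=\sum_B\lambda_B\ge1$. As in \cite{GK}, for random variables $G_1,\dots,G_m$ and $T$ let
\[
I_\lambda(G|T)=\sum_B\lambda_BH(G_{K\setminus B}|T)-(\Lambda-1)H(G_K|T).
\]
This quantity is non-negative, and it vanishes if the $G_i$ are independent given $T$. We write $I_\lambda(XY|T)$ when $G_i=(X_i,Y_i)$.
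\end{definition}

Finally, for a finite field $\F$, an integer $d\ge2$ and $a,b\in\F^d$, let
\[
a\circ b=a(1)b(1)+\dots+a(d-1)b(d-1)+a(d)+b(d).
\]
With either argument fixed, this affine inner product takes every value equally often.

\section{Statement of the results}\label{sec:res}
\begin{theorem}\label{thm:main}
Let $p(w)$ be admissible at rate $R$ over $q(y|x)$ with distortions $D_i$, and let $\Psi$ be a closed permissible set. Then there are an input distribution $p(x)$ and a virtual channel $p(\widehat m|w)$, with $\E\,\Delta_i(M_i,\hM_i)\le D_i$ for all $i$, that have the following property. For every auxiliary source $p(v|w)$ and every auxiliary receiver $\cA$ there exist
\begin{itemize}
\item a variable $U$ jointly distributed with $(W,V,\hM)\sim p(w)p(v|w)p(\widehat m|w)$;
\item variables $(T,X,Y,Z,N)$ with $X\sim p(x)$, and a function $Q$ of $T$, such that the law of $(X,Y,Z)$ given any value of $T$ is in $\cA$, and the law of $X$ given any value of $Q$ is in $\Psi$,
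\end{itemize}
such that for every $S\subseteq[m]$
\begin{equation}\label{eq:main}
R\,I(W_{S^c};\hM_S,U|W_S,V)+I(Y_{S^c};N|X,Y_S,Z,T)\le I(X_{S^c};Y_S,Z|X_S,T),
\end{equation}
and equality holds for $S=\emptyset$:
\begin{equation}\label{eq:bal}
R\,I(W;U|V)+I(Y;N|X,Z,T)=I(X;Z|T).
\end{equation}
One may take $|\mathcal U|\le|\mathcal W||\mathcal V||\mathcal M|+2^m$, $|\mathcal N|\le|\cX||\cY||\cZ|+2^m$ and $|\mathcal T|\le(|\cX|+2^m)^2$.
\end{theorem}

\begin{discussion}
Here $S$ is the receiving side of the cut, and the auxiliary receiver is placed on that side. The first term of \eqref{eq:main} is source information that crosses the cut. The second is information about the noise on the sending side, which can cross the cut at later times. Without \eqref{eq:bal} one could take $U$ and $N$ constant. The equality prevents this: everything that the auxiliary receiver learns about the inputs has to be attributed to the sources or to the noise, and the same attribution is then charged to every cut. Each choice of $V$ and $\cA$ gives a finite-dimensional condition. We have no bound on the alphabet sizes needed for the best such choice.
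\end{discussion}

\begin{corollary}[The bound of \cite{GA}]\label{cor:GA}
Under the hypotheses of Theorem \ref{thm:main}, there are a virtual channel meeting the distortions and a Markov chain $Q-X-Y$, with $|\mathcal Q|\le2^m-1$ and all conditional input laws in $\Psi$, such that
\begin{equation}\label{eq:GA}
R\,I(W_{S^c};\hM_S|W_S)\le I(X_{S^c};Y_S|X_S,Q),\qquad S\subseteq[m].
\end{equation}
\end{corollary}

\begin{corollary}\label{cor:DB}
For every fractional partition $\lambda$ of a set $K\subseteq[m]$, the variables of Theorem \ref{thm:main} satisfy
\begin{align}
&R\,I_\lambda(W|U,V)+I_\lambda(Y|X,Z,T,N)\nonumber\\
&\quad\le R\,I_\lambda(W|V)+I_\lambda(XY|Z,T)-I_\lambda(X|T)+(\Lambda-1)I(X_{K^c};Y_K,Z|X_K,T).\label{eq:DB}
\end{align}
\end{corollary}

\begin{remark}\label{rem:DB}
With $V$ constant and the left side replaced by zero, \eqref{eq:DB} is the single-letter dependence balance constraint given by \cite[Lemma 1]{GK}. Our left side measures dependence that remains unused at the end of the code, and \eqref{eq:bal} limits how much of it $U$ and $N$ can explain. If the inputs are independent and $T$ is constant, the right side of \eqref{eq:DB} is non-negative for every auxiliary receiver. Adding $Z$ to the outputs only enlarges the cut values. Hence the earlier constraints never exclude a rate that satisfies \eqref{eq:GA} with independent inputs and constant $Q$.
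\end{remark}

Our first application uses $U$. For a function $g$ on $\cX_1\times\cX_2$, let $c_\epsilon(g)$ be the least $c$ with the following property: for every product distribution on $\cX_1\times\cX_2$, some deterministic two-party protocol exchanges at most $c$ bits, and its transcript determines $g$ with error probability at most $\epsilon$.

\begin{theorem}\label{thm:two}
Let $m=2$ and $Y_1=Y_2=g(X_1,X_2)$, and put $\ell=\log|\cX_1\times\cX_2|$. Let $F$ have any distribution on $\F$. Given $F$, let $(W_1,W_2)$ be uniform over the pairs in $\F^d\times\F^d$ with $W_1\circ W_2=F$. Suppose that party 2 wants $F$ within distortion $D$ and party 1 wants nothing. Let $\rho(D)$ be the ordinary rate-distortion function of $F$. Then every admissible rate satisfies
\[
R\,\big(d\rho(D)-\log d\big)\le c_\epsilon(g)+2,\qquad\text{where }\ \epsilon=\frac{2^{-\ell/d}}{3(d+1)^2(\ell+2)^2}.
\]
\end{theorem}

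The sources here are correlated unless $F$ is uniform. In \eqref{eq:GA} each source letter costs at most $\rho(D)$, as one sees by passing $F$ through an optimal test channel. Complexity under product distributions can be far smaller than under general ones \cite{She}, and the next example exploits such a gap.

\begin{corollary}\label{cor:plane}
Let $W_1,W_2$ be independent and uniform on $\F_2^d$, and let party 2 want $W_1\circ W_2$ with zero Hamming distortion. Party 1 inputs a string of $b$ bits, $1\le b\le d$, and a point of the plane over $\F_{2^d}$. Party 2 inputs a non-vertical line of that plane. Both receive the string and one bit telling whether the point is on the line. The largest admissible rate $R^*$ satisfies
\[
\frac bd\le R^*\le\frac{b+O(\log d)}{d-\log d},
\]
with an absolute implied constant. For $b=\lceil(\log d)^2\rceil$ this gives $R^*=(1+o(1))(\log d)^2/d$.
\end{corollary}

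\begin{remark}
In Corollary \ref{cor:plane}, condition \eqref{eq:GA} holds at $R=b$: take the string uniform and fix the point and the line. These inputs are independent and a code can produce them, so neither $\Psi$ nor the earlier dependence balance constraints help.

Exact simulation bounds $R$ by the ratio of two information complexities: that of $g$ under its worst input law, and that of the task. The latter is at most $d$, since party 1 can send $W_1$. For the former, fix the string and take a uniform incident pair, so that $H(X_1|X_2)=H(X_2|X_1)=d$. Let $\Pi$ be the transcript of a protocol that is correct on all inputs. The inputs consistent with $\Pi$ form a rectangle of incident pairs, which contains only one point or only one line. Thus $H(X_1|X_2,\Pi)+H(X_2|X_1,\Pi)\le d$, and the information cost $I(X_1;\Pi|X_2)+I(X_2;\Pi|X_1)$ is at least $d$. This bound therefore allows $R=1$.
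\end{remark}

Our second application uses $N$. A \emph{conferencing relay network} consists of a channel $q(a,b|x_1)$ and two noiseless links, with outputs
\[
Y_1=(A,B,X_2,X_3),\qquad Y_2=(A,X_3),\qquad Y_3=(B,X_2).
\]
Put $C_i=\log|\cX_i|$ for $i=2,3$. The only source is a uniform bit $W_1$, and the only demand is that party 3 reproduce it with zero Hamming distortion. The capacity $C$ is the supremum of the admissible rates.

\begin{theorem}\label{thm:three}
(a) For every conferencing relay network,
\[
C\le\sup\big[I(X_1;A)+I(X_1;B)+I(A;B|X_1)-I(A;B|X_1,N')\big],
\]
where the supremum is over $p(x_1)$ and $p(n'|x_1,a,b)$ with $I(A,B;N'|X_1)\le C_2+C_3$.

(b) Let $\cX_1=\F$, and given $X_1$ let $(A,B)$ be uniform over the pairs in $\F^d\times\F^d$ with $A\circ B=X_1$. Then
\[
R_0\le C\le R_0+\frac{\log d}{d},\qquad\text{where }\ R_0=\min\Big\{\log|\F|,\ C_2,\ \frac{C_2+C_3}{d}\Big\}.
\]
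\end{theorem}

\begin{remark}
In part (b), independent uniform inputs satisfy \eqref{eq:GA} at $R=\min\{\log|\F|,C_2\}$, so Remark \ref{rem:DB} applies. These inputs lie in every closed permissible set: party 1 can draw randomness from its source, and parties 2 and 3 from their outputs at different times. For $C_2=C_3=\log|\F|$ and $|\F|\to\infty$, the ratio of this earlier bound to the capacity tends to $d/2$, while for our bound the ratio tends to one.
\end{remark}

\subsection{The Main Lemma}
Fix a $(k,n)$-code, an auxiliary source and an auxiliary receiver. Generate $V^k$ from $W^k$ letter by letter. Then generate $Z[1],Z[2],\dots$ as the code runs, in the following way. Put $T_j=(V^k,Z^{j-1})$. For each value $t$ of $T_j$, choose a member of $\cA$ whose input marginal is the law of $X[j]$ given $T_j=t$. Use its kernel to draw $Z[j]$ from $(X[j],Y[j])$. The parties see neither $V$ nor $Z$, so the code is unaffected.

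The full history $P_j=(W^k,V^k,Y^{j-1},Z^{j-1})$ determines $(X[j],T_j)$, and by construction
\begin{equation}\label{eq:markov}
P_j-(X[j],T_j)-(Y[j],Z[j])
\end{equation}
is a Markov chain. Define $U_l=(W^{l-1},V^k,Z^n)$ and $N_j=(P_j,Z^n)$. Note that $N_j$ contains the future of the auxiliary receiver.

\begin{lemma}\label{lem:main}
For every $S\subseteq[m]$,
\begin{align*}
&\sum_{l=1}^kI\big(W_{S^c}[l];\hM_S[l],U_l\,\big|\,W_S[l],V[l]\big)+\sum_{j=1}^nI\big(Y_{S^c}[j];N_j\,\big|\,X[j],Y_S[j],Z[j],T_j\big)\\
&\qquad\le\sum_{j=1}^nI\big(X_{S^c}[j];Y_S[j],Z[j]\,\big|\,X_S[j],T_j\big),
\end{align*}
with equality when $S=\emptyset$.
\end{lemma}

\section{Proofs}\label{sec:proofs}
\begin{IEEEproof}[Proof of Lemma \ref{lem:main}]
Let $O=(Y_S^n,Z^n)$. We estimate the three terms of the identity
\begin{equation}\label{eq:split}
H(O|W_S^k,V^k)=I(W^k;O|W_S^k,V^k)+H(O|W^k,V^k).
\end{equation}
Since $X_S[j]$ is a function of $(W_S^k,Y_S^{j-1})$,
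\begin{align}
H(O|W_S^k,V^k)&=\sum_jH\big(Y_S[j],Z[j]\,\big|\,W_S^k,Y_S^{j-1},T_j\big)\nonumber\\
&\le\sum_jH\big(Y_S[j],Z[j]\,\big|\,X_S[j],T_j\big).\label{eq:e1}
\end{align}
The pairs $(W[l],V[l])$ are i.i.d., and $\hM_S^k$ is a function of $(W_S^k,O)$. Hence
\begin{align}
I(W^k;O|W_S^k,V^k)&=\sum_l\Big[H\big(W[l]\,\big|\,W_S[l],V[l]\big)-H\big(W[l]\,\big|\,W^{l-1},W_S^k,V^k,O\big)\Big]\nonumber\\
&\ge\sum_lI\big(W_{S^c}[l];\hM_S[l],U_l\,\big|\,W_S[l],V[l]\big).\label{eq:e2}
\end{align}
Finally, $O$ is a function of $(Y^n,Z^n)$, so the chain rule gives
\begin{align}
H(O|W^k,V^k)&=\sum_jI\big(Y[j],Z[j];O\,\big|\,P_j\big)\nonumber\\
&=\sum_j\Big[H\big(Y_S[j],Z[j]\,\big|\,P_j\big)+I\big(Y_{S^c}[j];O\,\big|\,P_j,Y_S[j],Z[j]\big)\Big]\nonumber\\
&\ge\sum_j\Big[H\big(Y_S[j],Z[j]\,\big|\,P_j\big)+I\big(Y_{S^c}[j];Z^n\,\big|\,P_j,Y_S[j],Z[j]\big)\Big]\nonumber\\
&=\sum_j\Big[H\big(Y_S[j],Z[j]\,\big|\,X[j],T_j\big)+I\big(Y_{S^c}[j];N_j\,\big|\,X[j],Y_S[j],Z[j],T_j\big)\Big].\label{eq:e3}
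\end{align}
The last step uses \eqref{eq:markov} in both terms. In the second, it gives $I(Y_{S^c}[j];P_j|X[j],Y_S[j],Z[j],T_j)=0$.

Substituting \eqref{eq:e1}--\eqref{eq:e3} into \eqref{eq:split} proves the inequality. Each of the three inequalities discards only information contained in $(W_S^k,Y_S^n)$. For $S=\emptyset$ there is nothing to discard, so all three are equalities.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Take a sequence of codes as in the definition of admissibility, with $\epsilon\to0$. For each code let $L$ and $J$ be uniform on $[k]$ and $[n]$, independent of everything else. Pass to a subsequence along which the laws of $(W[L],\hM[L])$ and of $X[J]$ converge. The limits define $p(\widehat m|w)$ and $p(x)$. They do not depend on $V$ or $\cA$, and the distortion constraints hold in the limit.

Now fix $p(v|w)$ and $\cA$. For each code put
\begin{gather*}
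(W,V,\hM)=(W[L],V[L],\hM[L]),\qquad U=(L,U_L),\\
(X,Y,Z)=(X[J],Y[J],Z[J]),\qquad T=(J,T_J),\qquad Q=J,\qquad N=N_J.
\end{gather*}
Then $V-W-\hM$ is a Markov chain. The conditional laws given $T$ lie in $\cA$, and the input laws given $Q$ lie in $\Psi$. Since $(W,V)$ is independent of $L$, the first sum in Lemma \ref{lem:main} equals $k\,I(W_{S^c};\hM_S,U|W_S,V)$. The other two sums are $n$ times the corresponding terms of \eqref{eq:main}. Dividing by $n$ gives \eqref{eq:main} and \eqref{eq:bal} with $k/n$ in place of $R$. Appendix \ref{app:card} reduces the alphabets and takes the limit.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:GA}]
Take $V$ and $Z$ constant, and drop $U$ and the noise term from \eqref{eq:main}. Since $T-X-Y$ is a Markov chain and $Q$ is a function of $T$, replacing $T$ by $Q$ does not decrease the right side. There are $2^m-2$ nontrivial cuts, so Carath\'eodory's theorem reduces $Q$ to $2^m-1$ values.
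\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:DB}]
Delete $\hM_S$ from \eqref{eq:main}, and let $\sigma(S)$ be the right side minus the left side. Then
\[
0\le\sigma(S)\le I(X_{S^c};Y_S,Z|X_S,T).
\]
The three terms of $\sigma(S)$ can be written as
\begin{align*}
I(W_{S^c};U|W_S,V)&=I(W;U|V)-H(W_S|V)+H(W_S|U,V),\\
I(Y_{S^c};N|X,Y_S,Z,T)&=I(Y;N|X,Z,T)-H(Y_S|X,Z,T)+H(Y_S|X,Z,T,N),\\
I(X_{S^c};Y_S,Z|X_S,T)&=I(X;Z|T)-H(Y_S|X,Z,T)+H(X_S,Y_S|Z,T)-H(X_S|T).
\end{align*}
The leading terms cancel by \eqref{eq:bal}, leaving
\[
\sigma(S)=H(X_S,Y_S|Z,T)-H(X_S|T)+R\,H(W_S|V)-R\,H(W_S|U,V)-H(Y_S|X,Z,T,N).
\]
With this expression, \eqref{eq:DB} is the inequality
\[
\sum_B\lambda_B\,\sigma(K\setminus B)-(\Lambda-1)\sigma(K)\ge-(\Lambda-1)I(X_{K^c};Y_K,Z|X_K,T),
\]
which follows from the two bounds on $\sigma$.
\end{IEEEproof}

Both applications use the identity
\begin{equation}\label{eq:id}
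I(A;G|B)+I(B;G|A)-I(A,B;G)=I(A;B|G)-I(A;B),
\end{equation}
valid for any three random variables, and the following lemma. The lemma is an entropy form of the $L^{(d+1)/d}\to L^{d+1}$ estimate for the Radon transform over a finite field (see \cite{CSW}). Appendix \ref{app:radon} gives a direct proof with the constant that we need.

\begin{lemma}\label{lem:radon}
If $A$ and $B$ take values in $\F^d$ and $A\circ B$ is constant, then
\[
H(A,B)\le d\,I(A;B)+(d-1)\log|\F|+\log d.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:two}]
Write $c=c_\epsilon(g)$, and write $Y$ for the common output. Let $\cZ=(\cX\cup\{*\})\times\{0,1\}^c\times\cY$. Let $\cA$ consist of the laws $p(x)q(y|x)r(z|x,y)$ for which
\begin{equation}\label{eq:A}
d\,I(X_2;Y,Z|X_1)+d\,I(X_1;Y,Z|X_2)-(d-1)I(X;Z)\le c+2.
\end{equation}
This set is closed. Appendix \ref{app:rec} shows that it has a member with any given input marginal.

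Apply Theorem \ref{thm:main} with $V$ constant. The noise terms vanish because $Y$ is a function of $X$. Add $d$ times \eqref{eq:main} for $S=\{1\}$ and for $S=\{2\}$, and subtract $d-1$ times \eqref{eq:bal}. The right side is an average over $T$ of the left side of \eqref{eq:A}. Using \eqref{eq:id} on the source terms, we get
\begin{equation}\label{eq:comb}
R\,\big[I(W;U)+d\,\Gamma-d\,I(W_1;W_2)\big]\le c+2,\qquad\text{where }\ \Gamma=I(W_1;W_2,\hM_2|U).
\end{equation}

It remains to bound the bracket from below. Put $s=\log|\F|$. Each $W_i$ is uniform and $H(W)=(2d-1)s+H(F)$. Hence
\[
I(W_1;W_2)=s-H(F),\qquad H(W|U,F)\ge(2d-1)s-I(W;U).
\]
Moreover,
\[
I(W_1;W_2|U,F)\le I(W_1;W_2,\hM_2,F|U)\le\Gamma+H(F|\hM_2).
\]
Apply Lemma \ref{lem:radon} given each value of $(U,F)$ and average. This yields
\[
(2d-1)s-I(W;U)\le d\,\Gamma+d\,H(F|\hM_2)+(d-1)s+\log d.
\]
The bracket in \eqref{eq:comb} is therefore at least $d\,I(F;\hM_2)-\log d\ge d\rho(D)-\log d$.
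\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:plane}]
Sending $W_1$ in the strings achieves $b/d$. For the converse, we have $\rho(0)=1$ and $\ell=4d+b\le5d$, so $1/\epsilon=O(d^4)$ in Theorem \ref{thm:two}. It suffices to prove $c_\epsilon(g)\le b+O(\log(1/\epsilon))$.

Fix a product distribution and put $\theta=\epsilon^2/2$. Call a point or a line \emph{heavy} if its probability is at least $\theta$, and \emph{light} otherwise. Party 1 sends its string. Each party then names its point or line if it is heavy, and otherwise says that it is light. If one was named, the other party announces the incidence bit. If neither was, they guess that there is no incidence. This takes at most $b+2\lceil\log(1+1/\theta)\rceil+1$ bits.

Let $\alpha$ and $\beta$ be the laws of the point and the line, restricted to light values. The error probability is $\sum_v\beta(v)\sum_{u\in v}\alpha(u)$, where $u$ runs over points and $v$ over lines. Two distinct points lie on at most one line. By the Cauchy--Schwarz inequality, the square of the error probability is thus at most
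\[
\sum_v\beta(v)\sum_{u\in v}\alpha(u)^2+\sum_{u\ne u'}\alpha(u)\alpha(u')\sum_{v\ni u,u'}\beta(v)\le\theta+\theta=\epsilon^2.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:three}]
(a) Let $R$ be admissible. Apply Theorem \ref{thm:main} with $V$ constant and $Z=(X_2,X_3)$. We have $\hM_3=W_1$ and the Markov chain $(T,X_2,X_3)-X_1-(A,B)$. The sets $S=\{3\}$, $\{2\}$ and $\emptyset$ give
\begin{align*}
R+I(A;N|X,B,T)&\le H(X_2|X_3,T)+I(X_1;B),\\
R\,I(W_1;U)+I(B;N|X,A,T)&\le H(X_3|X_2,T)+I(X_1;A),\\
R\,I(W_1;U)+I(A,B;N|X,T)&=H(X_2,X_3|T).
\end{align*}
Add the first two lines and subtract the third. By \eqref{eq:id}, applied given $(X,T)$,
\[
R+I(A;B|X,T,N)-I(A;B|X_1)\le I(X_1;A)+I(X_1;B)-I(X_2;X_3|T).
\]
Put $N'=(N,T,X_2,X_3)$. The Markov chain and the third line give
\[
I(A,B;N'|X_1)=I(A,B;N|X,T)\le C_2+C_3,
\]
which proves (a).

(b) Put $s=\log|\F|$. Given $X_1$, each of $A$ and $B$ is uniform on $\F^d$, and the pair has entropy $(2d-1)s$. So $I(X_1;A)=I(X_1;B)=0$ and $I(A;B|X_1)=s$. For any $N'$ allowed in (a), Lemma \ref{lem:radon} applied given $(X_1,N')$ shows that
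\[
(2d-1)s-C_2-C_3\le H(A,B|X_1,N')\le d\,I(A;B|X_1,N')+(d-1)s+\log d.
\]
Hence (a) gives $C\le(C_2+C_3+\log d)/d$. The sets $S=\{2,3\}$ and $S=\{3\}$ in \eqref{eq:GA} give $C\le s$ and $C\le C_2$.

For achievability, party 1 sends one field symbol of its message as $X_1$. There are two ways to deliver it. In the first, party 2 forwards $A$, which takes $d$ symbols. In the second, party 3 sends $B(1),\dots,B(d-1)$, and party 2 replies with the single symbol $A(d)+\sum_{i<d}A(i)B(i)$. Mixing the two, each message bit costs $d-\gamma$ bits from party 2 and $\gamma$ bits from party 3, for any $\gamma\in[0,d-1]$. Suppose $R_0>0$ and take $\gamma=\min\{d-1,C_3/R_0\}$. Then $R_0\le s$, $R_0\gamma\le C_3$ and $R_0(d-\gamma)\le C_2$. Pipelining the three steps over many long blocks makes the losses from delay and rounding vanish.
\end{IEEEproof}

\appendices
\section{Completing the proof of Theorem \ref{thm:main}}\label{app:card}
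By Carath\'eodory's theorem, an average of points in an affine space of dimension $r$ is also an average of at most $r+1$ of those points. We apply this four times to the variables of one code. The set $S=[m]$ gives $0\le0$, so only $2^m-1$ sets matter.
\begin{enumerate}
\item Reweight the values of $U$, preserving the law of $(W,V,\hM)$ and the entropies $H(W_{S^c}|W_S,V,\hM_S,U)$. At most $|\mathcal W||\mathcal V||\mathcal M|+2^m$ values remain.
\item For each $t$, reweight the values of $N$, preserving the law of $(X,Y,Z)$ given $T=t$ and the entropies $H(Y_{S^c}|X,Y_S,Z,N,T=t)$. At most $|\cX||\cY||\cZ|+2^m$ values remain, and we relabel them by a common alphabet.
\item For each value of $Q$, reweight the corresponding values of $T$, preserving the conditional law of $X$ and the conditional averages of
\[
I(X_{S^c};Y_S,Z|X_S,T=t)-I(Y_{S^c};N|X,Y_S,Z,T=t).
\]
At most $|\cX|+2^m$ values remain.
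\item Reweight the values of $Q$, preserving the law of $X$ and the overall averages of the same differences. At most $|\cX|+2^m$ values remain.
\end{enumerate}
For each $S$ these steps preserve the difference between the two sides of \eqref{eq:main}, so they also preserve \eqref{eq:bal}. The surviving conditional laws still lie in $\cA$ and $\Psi$.

Pad the alphabets of $Q$ and $T$ with duplicate values of weight zero, so that they are the same for all codes. Since $\cA$ and $\Psi$ are closed, the weights and the conditional laws now range over a fixed compact set. All terms are continuous on this set, and $k/n\to R$. The limit of a convergent subsequence therefore has all the stated properties. \hfill$\blacksquare$

\section{Completing the proof of Theorem \ref{thm:two}}\label{app:rec}
Fix an input law $p$ with marginals $p_1$ and $p_2$. We construct $Z$ as a function of $X$ that determines $Y$. For such a $Z$, identity \eqref{eq:id} turns \eqref{eq:A} into
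\begin{equation}\label{eq:goal}
H(Z)+d\,\big[I(X_1;X_2|Z)-I(X_1;X_2)\big]\le c+2.
\end{equation}

First we reveal the strongly dependent inputs. Let $\eta=\log e+\ell/d$ and
\[
E=\{x:\ p(x)>2^\eta p_1(x_1)p_2(x_2)\},\qquad\pi=P(X\in E).
\]
Put $Z'=X$ if $X\in E$, and $Z'=*$ otherwise. Then $H(Z')\le1+\pi\ell$. A mutual information is at most the divergence of the joint law from any product law. Applying this given $X\notin E$,
\begin{align*}
I(X_1;X_2|Z')&\le\sum_{x\notin E}p(x)\log\frac{p(x)}{p_1(x_1)p_2(x_2)}-(1-\pi)\log(1-\pi)\\
&\le I(X_1;X_2)-\pi\eta+\pi\log e=I(X_1;X_2)-\frac{\pi\ell}{d}.
\end{align*}

Next, let $\Pi$ be the transcript, padded to $c$ bits, of a protocol that computes $g$ with error at most $\epsilon$ under $p_1\times p_2$. Each bit is a function of one input and the earlier bits, so conditioning on it cannot increase the mutual information between the inputs. Thus
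\[
I(X_1;X_2|Z',\Pi)\le I(X_1;X_2|Z').
\]

Finally we reveal $Y$. On $E$ it is determined by $Z'$. Off $E$, guess it from $\Pi$. Since $p\le2^\eta p_1p_2$ there, the overall error probability $\delta$ under $p$ satisfies
\[
\delta\le2^\eta\epsilon\le(d+1)^{-2}(\ell+2)^{-2}.
\]
(A similar comparison with the product of the marginals is used in \cite{BGK}.) The binary entropy of $\delta$ is at most $2\sqrt\delta$, and $Y$ takes at most $2^\ell$ values. Fano's inequality gives
\[
H(Y|Z',\Pi)\le(\ell+2)\sqrt\delta\le\frac1{d+1}.
\]
For $Z=(Z',\Pi,Y)$ we conclude that
\[
H(Z)\le1+\pi\ell+c+\frac1{d+1},\qquad I(X_1;X_2|Z)-I(X_1;X_2)\le-\frac{\pi\ell}{d}+\frac1{d+1}.
\]
These two inequalities give \eqref{eq:goal}. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:radon}}\label{app:radon}
Let $A\circ B=x$ and $s=\log|\F|$. Given $B$, let $A_0,A_1,\dots,A_d$ be independent copies of $A$. They lie on the hyperplane $\{a:a\circ B=x\}$, which has dimension $d-1$. Let $\kappa$ be the dimension of the affine span $\aff(A_1,\dots,A_d)$.

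Each $A_i$ imposes one linear equation on $B$, with coefficient vector $(A_i(1),\dots,A_i(d-1),1)$. Projection onto the first $d-1$ coordinates is injective on the hyperplane, so for $i=1,\dots,d$ these vectors have rank $\kappa+1$. Conditional independence gives $I(B;A_1,\dots,A_d)\le d\,I(A;B)$. Therefore
\begin{equation}\label{eq:HB}
H(B)\le d\,I(A;B)+(d-1-\E\kappa)\,s.
\end{equation}

Let $\tau$ be the least $j\le d-1$ with $A_0\in\aff(A_1,\dots,A_j)$, and put $\tau=d$ if there is none. Given $B,A_1,\dots,A_d$ and $\tau$, the point $A_0$ lies in a known affine subspace of dimension at most $\tau-1$. Hence
\begin{equation}\label{eq:HA}
H(A|B)=H(A_0|B,A_1,\dots,A_d)\le\log d+\E(\tau-1)\,s.
\end{equation}
The copies are exchangeable, so
\[
\E(\tau-1)=\sum_{j=1}^{d-1}P\big(A_0\notin\aff(A_1,\dots,A_j)\big)=\sum_{j=1}^{d-1}P\big(A_{j+1}\notin\aff(A_1,\dots,A_j)\big)=\E\kappa.
\]
Adding \eqref{eq:HB} and \eqref{eq:HA} proves the lemma. \hfill$\blacksquare$

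\end{document}
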